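\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\Htwo}{\mathcal{H}^2}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\Idx}{\mathcal{I}}
\newcommand{\Far}{\mathcal{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cdim}{Cdim}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\vup}{\mathrm{up}}
\newcommand{\vdown}{\mathrm{down}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\emph{Proof.}}{\hfill $\Box$\medskip}

\begin{document}
\title{Rank growth in products of $\Htwo$-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
$\Htwo$-matrices can be multiplied in linear complexity if the product fits
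into the prescribed block tree without a large increase of the ranks.
This article determines when that is guaranteed and how the increase
accumulates over many factors.

We study worst-case ranks for sparse symmetric block trees that pair clusters
of equal level. The cluster trees have bounded branching with at least two
children, and all leaves are on one level and of size $k$.
One multiplication raises the rank by a factor comparable to the number of
blocks merged during coarsening.
This factor stays bounded under refinement if and only if the block tree
obeys a standard admissibility condition for some metric.

In that case, a product of $m$ matrices of rank $k$ can require rank $km^Q$ on
sufficiently deep trees and never requires more than
$C_\epsilon km^{Q+\epsilon}$, where $Q$ is the larger of one and the
\emph{conformal dimension} of the metric space.
The growth is of order $m^2$ on Lipschitz surfaces, and of order $m\log m$ on
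the Koch curve as well as on an interval.
\end{abstract}

% ============================================================
\section{Introduction}

Matrix polynomials, propagators of evolution equations, and iterations for
inverses and square roots are all evaluated by long sequences of
multiplications.
For $\Htwo$-matrices \cite{HKS00,BO10}, the algebraic form of the fast
multipole method \cite{GR87}, efficient algorithms for a single step of such a
sequence are available.
B\"orm \cite{BO23} first represents the product on a refined block tree, using
compressed induced cluster bases, and then coarsens it to the block tree
prescribed by the user.
Block-relative error control is added in \cite{BO24}, and a related approach
for hierarchical matrices is described in \cite{DHM19}.

The complexity estimate of \cite{BO23} needs two hypotheses besides sparsity.
The ranks of the product have to be moderate, and an admissible block of the
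prescribed tree may contain only a bounded number $C_{XY}$ of blocks of the
refined tree.
The latter is a form of the idempotency condition of Grasedyck and Hackbusch
\cite{GH03}, which holds in standard situations.
These works establish its sufficiency.
If every multiplication raises the rank by at most a factor $C$, multiplying
in pairs gives a factor of order $m^{\log_2C}$ for $m$ matrices, but this
exponent reflects the constants of the particular block tree.

This article asks for the true growth.
Let $\gamma(m)$ be the largest factor by which a product of $m$ matrices can
raise the rank if the block tree is kept fixed, with the supremum taken over
all depths of the tree.
We work with the level-wise sparse block trees of
Definition~\ref{de:hierarchy} and assume no geometry at the outset.

Our first result, Theorem~\ref{th:one}, shows that the two hypotheses are one
and the same in the worst case: the rank growth of one multiplication is
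bounded above \emph{and below} by multiples of $C_{XY}$.
It follows that $\gamma(2)$ is finite only if the block tree is generated by a
standard admissibility condition on some metric space $\Omega$.

The main result, Theorem~\ref{th:main}, identifies the growth exponent for
these block trees:
\begin{equation*}
  m^Q \leq \gamma(m) \leq C_\epsilon m^{Q+\epsilon},
  \qquad Q=\max\{1,\Cdim\Omega\}.
\end{equation*}
Here $\Cdim\Omega$ is the conformal dimension, an invariant that goes back to
Pansu \cite{PA89,MT10}: the infimum of the Assouad dimensions of all
quasisymmetric deformations of $\Omega$.
In general it is neither the topological nor the Hausdorff dimension.
The lower bound has no constant, so no choice of cluster tree or admissibility
parameter within our setting brings the factor of a single multiplication
below $2^Q$.
The worst case is attained by powers of one matrix and cannot be avoided by
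truncation.
Theorem~\ref{th:gap} adds that $\gamma(m)$ is either of order $m$ or at least
of order $m\log m$.

Several ingredients come from other fields.
Trees with additional edges between neighbours were introduced by Kaimanovich
\cite{KA03}, and the question when they define a metric space is answered in
\cite{KLW20,KI20}; the purely geometric part of Theorem~\ref{th:one} is a
variant of these results.
The conformal dimension has been characterized by combinatorial moduli
\cite{CP13,KI20,MU23}, related to weak capacities of multilevel graphs
\cite{BS18,LI17}, and, for limit spaces of self-similar groups, expressed in
algebraic terms \cite{NE26}.
We follow the general strategy of \cite{CP13}, building a metric scale by
scale from cheap cuts.
In our case the cuts are supplied by matrix ranks, and they are turned into
graded meshes by a counting argument from adaptive finite element theory
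\cite{BDD04}.
We are not aware of an earlier connection between the conformal dimension and
rank-structured matrices.

% ============================================================
\section{\texorpdfstring{$\Htwo$-matrices}{H2-matrices}}

We are interested in bounds that survive refinement, so we describe all
levels of refinement at once.
In a rooted tree, $|t|$ denotes the level of a node $t$ and $t^+$ its parent.
We say that $s$ is \emph{below} $t$ if it equals $t$ or is a descendant of $t$.

\begin{definition}[Block hierarchy]
\label{de:hierarchy}
Let $\ct$ be an infinite rooted tree in which every node, called a
\emph{cluster}, has at least two and at most $\beta$ children.
Let $\sim$ be a reflexive and symmetric relation between clusters of equal
level.
If $t\sim s$, we call $t$ and $s$ \emph{neighbours}.
The pair $(\ct,\sim)$ is a \emph{block hierarchy} if
\begin{itemize}
  \item parents of neighbours are neighbours, and
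  \item every cluster has at most $\sigma$ neighbours, itself included.
\end{itemize}
\end{definition}

For $L,k\in\mathbb{N}$ we obtain a cluster tree by taking the clusters of
level $L$ as leaves and giving $k$ indices to each of them.
The set of all indices is $\Idx$, and $\hat t$ is the set of indices below $t$.
The block tree starts with the pair of roots.
A block $(t,s)$ with $t\not\sim s$ is an admissible leaf.
A block with $t\sim s$ is split into all pairs of children if $|t|<L$, and is
an inadmissible leaf otherwise.

A matrix $G\in\mathbb{R}^{\Idx\times\Idx}$ is an \emph{$\Htwo$-matrix of rank
$k'$} if $G|_{\hat t\times\hat s}=V_tS_{ts}W_s^*$ holds for all admissible
leaves.
Here $V_t$ and $W_s$ have $k'$ columns and are nested, i.e., the restriction of
$V_t$ to a child $t'$ is $V_{t'}E_{t'}$ with a transfer matrix $E_{t'}$, and
likewise for $W_s$.

A cluster $v$ with $|v|\geq|t|$ is \emph{near} $t$ if it is below a neighbour
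of $t$, and \emph{far from} $t$ otherwise.
Let $\Far_t$ be the set of indices of all leaves far from $t$, and let
\begin{equation*}
  \rk(G) := \max_t\ \max\{ \rank G|_{\hat t\times\Far_t},\
                           \rank G|_{\Far_t\times\hat t} \}.
\end{equation*}
It is well known \cite[Chapter~6]{BO10} that $G$ is an $\Htwo$-matrix of rank
$k'$ if and only if $\rk(G)\leq k'$.
Indeed, nestedness forces the range of $G|_{\hat t\times\Far_t}$ into that of
$V_t$.
Conversely, matrices $V_t$ spanning exactly these ranges are nested, because
$\Far_t\subseteq\Far_{t'}$ for all children $t'$.
The same applies to $G^*$ and $W_s$.

\begin{definition}[Growth factors]
For $L,m\in\mathbb{N}$ let $\gamma_L(m)$ be the supremum of
$\rk(X_m\cdots X_1)/k$ over all $k\in\mathbb{N}$ and all matrices of depth $L$
with $\rk(X_i)\leq k$.
We let $\gamma(m):=\sup_L\gamma_L(m)$.
\end{definition}

Transposition preserves $\rk$, so upper bounds only have to be checked for one
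of the two submatrices in its definition.

\begin{lemma}[Basic properties]
\label{le:basic}
The function $\gamma$ is non-decreasing and satisfies $\gamma(m)\geq m$ and
$\gamma(mm')\leq\gamma(m)\gamma(m')$.
\end{lemma}
\begin{proof}
Monotonicity follows by inserting identity matrices.
Since level $\ell$ has at least $2^\ell$ clusters, there is a pair
$t\not\sim s$.
Let $k=1$, let $L$ be large, and let $X_i$ exchange the $i$-th leaf below $t$
with the $i$-th leaf below $s$.
Then $\rk(X_i)\leq1$ and $\rk(X_m\cdots X_1)\geq m$.
For the last claim, we multiply the factors in groups of $m$, pad the results
with zeros so that every leaf has $\lfloor\gamma(m)k\rfloor$ indices, and
multiply again.
\end{proof}

% ============================================================
\section{Matrix multiplication and networks}

The $\Htwo$-matrix-vector multiplication moves data through a directed graph.
For every cluster $t$ it has vertices $\vup(t)$ and $\vdown(t)$, and for every
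leaf $a$ additional vertices $\vin(a)$ and $\vout(a)$.
We say that a cluster \emph{owns} its vertices.
The edges are
\begin{gather*}
  \vin(a)\to\vup(a),\quad \vup(t)\to\vup(t^+),\quad
  \vdown(t^+)\to\vdown(t),\quad \vdown(a)\to\vout(a),\\
  \vup(s)\to\vdown(t) \text{ for admissible leaves } (t,s),\qquad
  \vin(a)\to\vout(a') \text{ for leaves } a\sim a'.
\end{gather*}
There is exactly one path from $\vin(a)$ to $\vout(a')$, and it has the
following property.
\begin{itemize}
  \item[(P)] If the ancestors of $a$ and $a'$ on level $\ell$ are neighbours,
    every vertex of the path is owned by $a$, by $a'$, or by one of their
    ancestors of level greater than $\ell$.
\end{itemize}
We label every edge with a $k\times k$ matrix and multiply the labels along
the paths.
The labels play the roles of leaf, transfer, coupling and nearfield matrices,
so this produces exactly the $\Htwo$-matrices of rank $k$.

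Products are described by $m$ copies of the graph, where $\vout(a)$ in one copy
is identified with $\vin(a)$ in the next.
A \emph{$t$-path} leads from the input of a leaf below $t$ in the first copy to
the output of a leaf far from $t$ in the last copy.
By Menger's theorem, the largest number $\mu_t$ of vertex-disjoint $t$-paths
equals the size of the smallest \emph{$t$-separator}, i.e., of the smallest set
of vertices meeting all $t$-paths.
The classical link between ranks and disjoint paths \cite{LI73} takes the
following form.

\begin{lemma}[Network formula]
\label{le:network}
We have $\gamma_L(m)=\max_t\mu_t$, and this value is attained for every $k$.
\end{lemma}
\begin{proof}
The matrix $(X_m\cdots X_1)|_{\Far_t\times\hat t}$ is a sum over all $t$-paths.
We group them by their first vertex in a smallest separator.
The contribution of each group factors through $\mathbb{R}^k$, so the rank is
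at most $k\mu_t$.
Conversely, we label the edges of $\mu_t$ disjoint $t$-paths with the identity
and all others with zero.
The product then maps $k\mu_t$ unit vectors of $\hat t$ to distinct unit
vectors of $\Far_t$.
\end{proof}

\begin{remark}[Truncation]
The extremal factors have norm at most one, and the submatrix of their product
has $k\mu_t$ singular values equal to one.
Hence every approximation with a spectral error below one needs the same rank.
\end{remark}

\paragraph*{Shifts.}
We need one more source of examples.
Let $k=1$.
Given disjoint lists of leaves, their \emph{shift} $X$ maps the unit vector of
each entry to that of its successor, and all other unit vectors to zero.
We call the pairs of consecutive entries \emph{links}.
We have $\rk(X)\leq1$ if for every cluster $c$ at most one link leads from
$\hat c$ to $\Far_c$ and at most one from $\Far_c$ to $\hat c$.

Our lists are built from sequences of $\nu+1$ clusters called \emph{stations},
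with $1\leq\nu\leq m$, where all stations have disjoint index sets.
We take $w:=m+1-\nu$ leaves from the first station, one from each intermediate
station, and $w$ from the last, using depth-first order within a station.
Then $X^m$ maps the first $w$ entries to the last $w$.
A cluster below a station contains at most one contiguous piece of one list,
so it satisfies the condition on links automatically.

\begin{lemma}[Powers]
\label{le:powers}
At depth $L+\lceil\log_2m\rceil$ there is a shift $X$ with $\rk(X)\leq1$ and
$\rk(X^m)\geq\gamma_L(m)$.
\end{lemma}
\begin{proof}
Take one copy of the graph of depth $L$ and identify $\vout(a)$ with $\vin(a)$.
Give capacity one to all vertices, transit time one to the edges ending in
outputs, and transit time zero to all other edges.
Disjoint $t$-paths form a flow of value $\mu_t$ during the times $0,\ldots,m$
from the leaves below $t$ to the leaves far from $t$.

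By the theorem of Ford and Fulkerson \cite{FF58}, a maximal flow over time is
obtained by repeating the paths of an integral static flow.
In our case, this means that there are vertex-disjoint paths from leaves below
$t$ to leaves far from $t$ with transit times $\nu_i\leq m$ and
$\sum_i(m+1-\nu_i)\geq\mu_t$.
We use the leaves visited by these paths as stations in the deeper tree and
obtain $\rk(X^m)\geq\mu_t$.
If $|c|\leq L$, a link from $\hat c$ to $\Far_c$ uses the vertex $\vup(c)$ and a
link from $\Far_c$ to $\hat c$ uses $\vdown(c)$, so there is at most one of
each.
Any other cluster is below a station or contains no entry.
\end{proof}

A \emph{crossing} of length $\nu$ for a cluster $t$ is a sequence
$v_0\sim v_1\sim\dots\sim v_\nu$ of distinct clusters with $v_0$ below $t$ and
$v_\nu$ far from $t$.

\begin{lemma}[Crossings]
\label{le:crossings}
Consider crossings for $t$ with lengths $\nu_i\leq m$, on levels at most $j$,
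such that no cluster appears twice.
If $2^{L-j-1}\geq m+1-\nu_i$ for all $i$, we have
$\gamma_L(m)\geq\sum_i(m+1-\nu_i)$.
\end{lemma}
\begin{proof}
We order the children of every cluster.
For $|v|\leq j$, let $p(v)$ be the cluster of level $j+1$ reached from $v$ by
moving to the second child and then always to the first.
Every cluster on this route other than $v$ determines $v$; in particular, $p$
is injective.
We use the clusters $p(v_0),\ldots,p(v_\nu)$ as stations, and only have to check
the links for $|c|\leq j$.

A link between $\hat c$ and $\Far_c$ joins a station $p(v)$ below $c$ to a
station $p(v')$ with $v'\sim v$.
If $v$ were below $c$, the cluster $v'$ would be near $c$.
Hence $c$ lies on the route from $v$ to $p(v)$, differs from $v$, and
determines $v$.
At most one link leaves $p(v)$ and at most one enters it.
\end{proof}

% ============================================================
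\section{Coarsening}

In the product block tree of \cite{BO23}, a block $(t,r)$ is subdivided exactly
if $|t|<L$ and $t\sim s\sim r$ holds for some cluster $s$.
We let $C_{XY}(L)$ be the largest number of blocks of that tree contained in
one admissible leaf of the original block tree.

To express the geometric meaning of this number, we consider the set
$\partial\ct$ of \emph{ends}, i.e., of infinite descending paths
$x=(x_0,x_1,\ldots)$ starting in the root.
We identify a cluster with the set of ends passing through it.

\begin{definition}[Geometry]
A pseudo-metric $d$ on $\partial\ct$ is a \emph{geometry} for the block
hierarchy if there are $\theta\in(0,1)$ and $A\geq1$ with
\begin{equation}\label{eq:geometry}
  d(x,y)\leq\theta^\ell
  \quad\Longrightarrow\quad x_\ell\sim y_\ell
  \quad\Longrightarrow\quad d(x,y)\leq A\theta^\ell
\end{equation}
for all ends $x,y$ and all levels $\ell$.
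Identifying ends of distance zero yields a metric space $\Omega$.
\end{definition}

A geometry has the following properties, with constants depending only on
$\beta,\sigma,\theta,A$ and the given number $M\geq1$.
\begin{itemize}
  \item[(G1)] We have $c\,\theta^{|t|}\leq\diam t\leq A\theta^{|t|}$.
    Indeed, $\lceil\log_2(\sigma+1)\rceil$ levels below $t$ there are more than
    $\sigma$ descendants, and two of them are not neighbours.
  \item[(G2)] A ball of radius $M\theta^\ell$ meets at most $C(M)$ clusters of
    level $\ell$.
    Indeed, if $M\theta^j\leq1$, they are all near one cluster of level
    $\max\{\ell-j,0\}$.
  \item[(G3)] A ball of radius $M\rho$ contains at most $C(M)$ points with
    mutual distances greater than $\rho$.
    This follows from (G1) and (G2).
\end{itemize}
By (\ref{eq:geometry}) and (G1), admissible blocks satisfy
$\max\{\diam t,\diam s\}\leq A\dist(t,s)$, while inadmissible blocks satisfy
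$\dist(t,s)\leq C\min\{\diam t,\diam s\}$.
This is the standard admissibility condition, with a bounded tolerance in its
parameter.

Metrics can be constructed by the following version of Frink's lemma
\cite{FR37}.

\begin{lemma}[Metrization]
\label{le:frink}
Let $\lambda\geq2$ be an integer.
Let $U_0\supseteq U_1\supseteq\ldots$ be reflexive symmetric relations on a set,
where $U_0$ contains all pairs.
Assume that the endpoints of every chain of at most $2\lambda-1$ steps in
$U_{i+1}$ form a pair in $U_i$.
Then there is a pseudo-metric $d'$ with
\begin{equation}\label{eq:frink}
  d'(x,y)<\lambda^{-i} \quad\Longrightarrow\quad (x,y)\in U_i
  \quad\Longrightarrow\quad d'(x,y)\leq\lambda^{-i}.
\end{equation}
\end{lemma}
\begin{proof}
We give a step $(x,y)$ the weight $\inf\{\lambda^{-i}:(x,y)\in U_i\}$ and let
$d'(x,y)$ be the infimum of the total weights of chains from $x$ to $y$.
We prove by induction on the number of steps that a chain of weight
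$W<\lambda^{-i}$ has endpoints in $U_i$.
This is clear for at most one step.
If $W=0$, we split the chain into two shorter ones and apply the induction
hypothesis with $i+1$.

Otherwise we may increase $i$ until $W\geq\lambda^{-i-1}$.
From left to right, we alternately remove a maximal, possibly empty, segment of
weight less than $\lambda^{-i-1}$ and a single step.
A segment and the following step together weigh at least $\lambda^{-i-1}$, so
there are at most $\lambda-1$ single steps and $\lambda$ segments.
The steps are in $U_{i+1}$, and so are the endpoints of the segments by
induction.
\end{proof}

\begin{theorem}[One multiplication]
\label{th:one}
There are $c,C>0$ depending only on $\beta$ and $\sigma$ with
\begin{equation*}
  c\,C_{XY}(L) \leq \gamma_L(2) \leq C\,C_{XY}(L)
\end{equation*}
whenever the block tree of depth $L$ has an admissible leaf.
The following are equivalent.
\begin{itemize}
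  \item[(a)] $\gamma(2)$ is finite.
  \item[(b)] $C_{XY}(L)$ is bounded independently of $L$.
  \item[(c)] There is $h\geq1$ such that $t\sim s\sim r$ and $|t|\geq h$ imply
    that the ancestors of $t$ and $r$ on level $|t|-h$ are neighbours.
  \item[(d)] The block hierarchy has a geometry.
\end{itemize}
\end{theorem}
\begin{proof}
For $t\not\sim r$ of equal level, let $\kappa(t,r)$ count the pairs $(t',r')$
below $t$ and $r$ that have a level less than $L$ and a common neighbour.
Its maximum $\kappa$ is attained at an admissible leaf, and we have
$1+\kappa\leq C_{XY}(L)\leq1+\beta^2\kappa$.

For the upper bound, let $\rk(X),\rk(Y)\leq k$.
In
\begin{equation*}
  (XY)|_{\hat t\times\Far_t}
  = X|_{\hat t\times\Far_t}Y|_{\Far_t\times\Far_t}
    + \sum_{s\sim t} X|_{\hat t\times\hat s}Y|_{\hat s\times\Far_t},
\end{equation*}
the first term has rank at most $k$.
In the term for $s$, the same holds for the columns in $\Far_s$.
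This leaves at most $\sigma^2$ products
$X|_{\hat t\times\hat s}Y|_{\hat s\times\hat r}$ with $t\sim s\sim r\not\sim t$.
We split each of them recursively until one factor is admissible or level $L$
is reached.
At most $\sigma\kappa$ triples are split, and every remaining product has rank
at most $k$.
This proves $\gamma_L(2)\leq1+\sigma+\sigma^2(1+\beta^3\sigma\kappa)$.

For the lower bound, each pair counted by $\kappa(t,r)$, with one common
neighbour, forms a crossing of length two for $t$.
A cluster belongs to at most $3\sigma^2$ of these, so a greedy selection yields
$\kappa/(9\sigma^2)$ disjoint ones.
Lemma~\ref{le:crossings} with $j=L-1$ gives $\gamma_L(2)\geq\kappa/(9\sigma^2)$.
Since $\gamma_L(2)\geq1$ is obvious, the estimates and the equivalence of (a)
and (b) are proven.

If (c) fails for some $h$, the pair $(t,r)$ and its $h$ ancestors show
$\kappa>h$ for large $L$.
If it holds, we have $\kappa\leq h\beta^{2h}$.
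Hence (b) and (c) are equivalent.
The triangle inequality shows that (d) implies (c) as soon as
$2A\theta^h\leq1$.

Finally assume (c), and let $U_i:=\{(x,y):x_{2hi}\sim y_{2hi}\}$.
Applying (c) twice turns four steps in $U_{i+1}$ into one step in $U_i$, so
Lemma~\ref{le:frink} applies with $\lambda=2$.
Then $d:=4d'$ satisfies (\ref{eq:geometry}) with $\theta=2^{-1/(2h)}$ and $A=8$.
\end{proof}

Condition (c) is the $(h,1)$-departing property of \cite{KLW20}, where it is
shown to imply that the tree with its neighbour edges is Gromov hyperbolic.

% ============================================================
\section{Repeated multiplication}

From now on we assume that the block hierarchy has a geometry $d$.
Metrics on $\Omega$ are also regarded as pseudo-metrics on $\partial\ct$.

\begin{definition}[Conformal dimension]
A metric $d'$ on $\Omega$ is \emph{quasisymmetric} to $d$ if there is an
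increasing homeomorphism $\eta$ of $[0,\infty)$ such that
\begin{align*}
  d(x,y)\leq\tau\,d(x,z) &\quad\Longrightarrow\quad
  d'(x,y)\leq\eta(\tau)\,d'(x,z) &
  &\text{ for all } x,y,z\in\Omega,\ \tau>0.
\end{align*}
It is \emph{$q$-homogeneous} if there is $C$ such that every ball of radius
$\rho_1$ can be covered by $C(\rho_1/\rho_2)^q$ balls of radius
$\rho_2\leq\rho_1$.
The \emph{conformal (Assouad) dimension} $\Cdim\Omega$ is the infimum of all $q$
for which a $q$-homogeneous metric quasisymmetric to $d$ exists.
\end{definition}

This number is finite by (G3).
Quasisymmetry is a symmetric relation \cite[Chapter~10]{HE01}.
In particular, if $E\subseteq F$ satisfy $0<\diam'F\leq M\diam'E$, we also have
$\diam F\leq C(M)\diam E$: apply the definition to two points $x,z\in E$ with
$d'(x,z)\geq\diam'E/2$ and any $y\in F$.

\begin{theorem}[Rank growth]
\label{th:main}
Let the block hierarchy have a geometry, and let $Q:=\max\{1,\Cdim\Omega\}$.
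For every $\epsilon>0$ there is a constant $C_\epsilon$ with
\begin{align*}
  m^Q &\leq \gamma(m) \leq C_\epsilon m^{Q+\epsilon} &
  &\text{ for all } m\geq2.
\end{align*}
If a $q$-homogeneous metric quasisymmetric to $d$ exists, we have
$\gamma(m)\leq Cm^q$ in the case $q>1$ and $\gamma(m)\leq Cm\log m$ in the case
$q=1$.
\end{theorem}

We prove the upper bounds in this section and the lower bound in the next.
It suffices to consider a $q$-homogeneous metric $d'$ quasisymmetric to $d$
with $q\geq1$.
Constants may depend on $d'$, but not on $k$, $L$, or $m$.
We fix a cluster $t$ with $\Far_t\neq\emptyset$.

\paragraph*{Counting blocks.}
Let $R$ be the $d'$-distance from $t$ to the ends $y$ with $y_{|t|}\not\sim t$.
We call an inadmissible block $(s',s)$ \emph{relevant} if $s$ is near $t$.
For $x\in t$, any such $y$, and $z$ in one of the clusters of a relevant block,
(\ref{eq:geometry}) gives $d(x,z)\leq2A\theta^{|t|}\leq2A\,d(x,y)$.
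Hence the union $D$ of these clusters satisfies $0<\diam'D\leq2\eta(2A)R$.

We claim that for $\rho<\diam'D$ at most $C(R/\rho)^q$ relevant blocks satisfy
\begin{equation}\label{eq:size}
  \rho<\diam'(s'\cup s)\leq2\rho.
\end{equation}
To see this, we cover $D$ by $C(R/\rho)^q$ balls of $d'$-radius $\rho$.
If two blocks with (\ref{eq:size}) meet the same ball, the union of their
clusters has $d'$-diameter at most $6\rho$.
Its $d$-diameter is therefore comparable to that of either block.
By (G1) the levels of the blocks differ by a bounded amount, and by (G2) only
boundedly many blocks meet each ball.

\paragraph*{Nested cuts.}
We choose an end $x^a$ in every leaf $a$ and let
\begin{equation*}
  u(a) := \min\bigl\{ m+1,\ \lfloor(m+1)\dist'(x^a,t)/R\rfloor \bigr\}.
\end{equation*}
This function vanishes below $t$ and equals $m+1$ far from $t$.
Let $P_i$ be the coordinate projection onto the leaves with $u\leq i$.
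We have
\begin{equation}\label{eq:telescope}
  X_m\cdots X_1P_0
  = P_mX_m\cdots P_1X_1P_0
  + \sum_{i=1}^m X_m\cdots X_{i+1}(I-P_i)X_iP_{i-1}\cdots X_1P_0,
\end{equation}
where a projection is inserted between any two factors to the right of $X_i$.
The first term vanishes in the rows $\Far_t$, so the rank of
$(X_m\cdots X_1)|_{\Far_t\times\hat t}$ is at most the sum of the ranks of the
matrices $(I-P_i)X_iP_{i-1}$.

Let $N_i$ be the number of relevant blocks $(s',s)$ with leaves $a'$ below $s'$
and $a$ below $s$ such that $u(a)<i<u(a')$.
All non-zero columns of $(I-P_i)X_iP_{i-1}$ belong to neighbours $s$ of $t$, and
for each $s$ the rows in $\Far_s$ contribute rank at most $k$.
Every other non-zero entry lies in a leaf of the block tree that is either
counted by $N_i$ or the child of a block counted by $N_i$.
This yields
\begin{equation*}
  \rank\bigl((I-P_i)X_iP_{i-1}\bigr) \leq k(\sigma+\beta^2N_i).
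\end{equation*}
Within a relevant block, the values of $u$ differ by less than $\Delta+1$, where
$\Delta:=(m+1)\diam'(s'\cup s)/R$.
The block is therefore counted for at most $\Delta$ values of $i$, and for none
if $\Delta\leq1$.
Grouping the blocks according to $2^j<\Delta\leq2^{j+1}$ and using the bound
for (\ref{eq:size}), we find
\begin{equation*}
  \sum_{i=1}^m N_i
  \leq C \sum_{1\leq2^j\leq Cm} 2^{j+1}\Bigl(\frac{m+1}{2^j}\Bigr)^q.
\end{equation*}
This is $\mathcal{O}(m^q)$ for $q>1$ and $\mathcal{O}(m\log m)$ for $q=1$, so the
upper bounds of Theorem~\ref{th:main} are proven.

% ============================================================
\section{Construction of a metric from small ranks}

For the lower bound we reverse the argument and use small ranks to construct a
metric of small dimension.
A separator of size $\gamma(m)$ shows where a mesh has to be refined so that
crossing one old cell takes about $m$ new cells.
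Repeating this refinement and declaring all cells of one generation to be of
equal size produces the metric.
In this section, $c$ and $C$ depend only on $\beta,\sigma,\theta,A$.

\begin{definition}[Mesh function]
Let $\alpha:=(1-\theta)/10$.
A \emph{mesh function} is a map $g\colon\partial\ct\to(0,1]$ with $\inf g>0$ and
$|g(x)-g(y)|\leq\alpha\,d(x,y)$.
A pair $(x,y)$ is a \emph{$g$-step} if $d(x,y)\leq\min\{g(x),g(y)\}$.
A set is \emph{$g$-separated} if no two distinct elements form a $g$-step.
We write $[x]_g$ for the cluster $x_\ell$ with
$\theta^{\ell+1}<g(x)\leq\theta^\ell$.
\end{definition}

The clusters of a separator may lie on arbitrarily deep levels, and resolving
all of them would be too expensive.
We resolve only those that the mesh actually runs into.
The cost is estimated in the manner of \cite{BDD04}.
Let $K:=2(1/\alpha+A/\theta)$.

\begin{lemma}[Avoiding clusters]
\label{le:avoid}
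Let $f$ be a mesh function and $B$ a finite set of clusters.
There is a mesh function $g'\leq f$ with $[x]_{g'}\notin B$ for all ends $x$
such that every $g'$-separated set $Y$ on which $f>Kg'$ holds satisfies
\begin{equation*}
  \#Y \leq C\,\#\{ b\in B\ :\ \dist(y,b)\leq Kg'(y)
                   \text{ for some } y\in Y \}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $r_b:=\theta^{|b|}$ and $\varphi_b(y):=\theta r_b+\alpha\dist(y,b)$.
We start with $g=f$.
As long as there are $b\in B$ and an end $z_b$ with $[z_b]_g=b$, we
\emph{select} $b$ and replace $g$ by $\min\{g,\varphi_b\}$.
From then on $g\leq\theta r_b$ holds on $b$, so no cluster is selected twice.
The procedure ends with a mesh function $g'$ that avoids $B$.

Since $\diam b\leq Ar_b$, a selected cluster satisfies
\begin{equation}\label{eq:phi}
  \varphi_b(y)\leq\rho \quad\Longrightarrow\quad
  r_b\leq\rho/\theta \ \text{ and }\ d(y,z_b)\leq K\rho/2.
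\end{equation}
When $b$ was selected, we had $g(z_b)\leq r_b$.
Hence either $f(z_b)\leq r_b$, and we call $b$ \emph{initial}, or
$\varphi_{b'}(z_b)\leq r_b$ holds for a cluster $b'$ selected earlier, which we
call the \emph{predecessor} of $b$.

Let $y\in Y$ and $\rho:=g'(y)$.
Since $\rho<f(y)$, we have $\rho=\varphi_{b_0}(y)$ for a selected cluster $b_0$.
Following the predecessors yields distinct clusters $b_0,\ldots,b_\nu$, where
$b_\nu$ is initial.
For every $j\leq\nu$ with $r_{b_0}+\dots+r_{b_{j-1}}<\rho$, repeated use of
(\ref{eq:phi}) shows that $b_j$ belongs to
\begin{equation*}
  B(y) := \{ b \text{ selected}\ :\ r_b\leq g'(y)/\theta,\
             d(y,z_b)\leq Kg'(y) \}.
\end{equation*}
If we had $r_{b_0}+\dots+r_{b_\nu}<\rho$, it would follow that
$f(y)\leq r_{b_\nu}+\alpha K\rho\leq K\rho$, contrary to our assumption.
Therefore
\begin{equation}\label{eq:charge}
  \sum_{b\in B(y)} \frac{r_b}{g'(y)} \geq 1.
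\end{equation}
Now fix $b$ and $j\geq0$, and consider the points $y\in Y$ with $b\in B(y)$ and
$2^j\theta r_b\leq g'(y)<2^{j+1}\theta r_b$.
They lie within $2^{j+1}K\theta r_b$ of $z_b$ and are more than $2^j\theta r_b$
apart, so there are at most $C$ of them by (G3).
If we sum (\ref{eq:charge}) over $Y$, each $b$ thus contributes at most
$C\sum_j2^{-j}/\theta$.
\end{proof}

\begin{lemma}[Refinement]
\label{le:refine}
For every $m\geq2$ there is $c_m\in(0,1)$ such that for every mesh function $g$
there is a mesh function $g'$ with the following properties.
\begin{itemize}
  \item[(R1)] A $g'$-separated subset of $\{y:d(x,y)\leq g(x)\}$ has at most
    $C\gamma(m)$ elements, for every end $x$.
  \item[(R2)] We have $c_mg\leq g'\leq g/2$.
  \item[(R3)] The endpoints of a chain of at most $m$ $g'$-steps form a
    $g$-step.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\delta:=\min\{\theta/(8A),1/K\}$ and $f:=\delta g/2$.
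We consider the finitely many clusters $t=[x]_{\delta g}$, $x\in\partial\ct$,
and their surroundings $E_t:=\{y:\dist(y,t)\leq2A\theta^{|t|}\}$.
For $t=[x]_{\delta g}$ we have
\begin{equation}\label{eq:scale}
  \delta g(x) \leq \theta^{|t|} \leq \frac{g(x)}{8A}.
\end{equation}
Every cluster of level at least $|t|$ that meets $E_t$ therefore lies within
$4A\theta^{|t|}\leq g(x)/2$ of $x$.
In particular, $f\leq\delta g(x)\leq\theta^{|t|}$ holds on $E_t$.

We fix a depth $L$ with $\theta^L<\delta\inf g$, to be specified below.
For each $t$, Lemma~\ref{le:network} provides a $t$-separator $S_t$ with at most
$\gamma(m)$ vertices.
We call a cluster of level at most $L$ \emph{$t$-blocked} if every descending
path from it to a leaf, endpoints included, contains an owner of a vertex of
$S_t$.
A blocked cluster that is not an owner has at least two children, all of them
blocked.
In the forest of blocked clusters, the non-owners are thus at most as numerous
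as the terminal nodes, which are owners.
Hence at most $2\gamma(m)$ clusters are $t$-blocked.

Let $B_t$ consist of the $t$-blocked clusters of level at least $|t|$ that meet
$E_t$.
We obtain $g'$ by applying Lemma~\ref{le:avoid} to $f$ and $B:=\bigcup_tB_t$.

\emph{Property (R1).}
Let $Y$ be a set as in (R1).
On $Y$, the function $g$ lies between $0.9\,g(x)$ and $1.1\,g(x)$.
The points with $g'\geq f/K$ are more than $c\,g(x)$ apart, so there are at most
$C$ of them.
For the others we use Lemma~\ref{le:avoid}.
Since $Kg'\leq g/2$, every cluster $b$ counted there contains a point within
$2g(x)$ of $x$.
If $b\in B_t$ with $t=[x']_{\delta g}$, this implies
$d(x,x')\leq2g(x)+g(x')/2$, so $g(x')$ is comparable to $g(x)$.
Thus $\theta^{|t|}$ is comparable to $g(x)$, and $t$ meets a ball of radius
$Cg(x)$ around $x$.
By (G2) there are at most $C$ such clusters $t$, and (R1) follows from
$\#B_t\leq2\gamma(m)$.

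\emph{Property (R2).}
The upper bound is clear.
By (G1), each $x_\ell$ contains a point whose distance from $x$ is comparable to
$\theta^\ell$.
We can therefore find at least $c\log(g(x)/g'(x))-C$ points whose distances from
$x$ lie in $[4g'(x),g(x)]$ and differ from each other by factors of at least
four.
If $y$ is the more distant of two such points $y,y'$, we have
\begin{equation*}
  d(y,y') \geq \tfrac34d(x,y) > g'(x)+\alpha\,d(x,y) \geq g'(y),
\end{equation*}
so the points are $g'$-separated.
Now (R1) yields $g'\geq c_mg$ with $c_m:=\exp(-C\gamma(m))$.
This constant does not depend on $L$, so we can choose $L$ from the start such
that also $\theta^L<c_m\inf g$.
Then all clusters $[x]_{g'}$ have levels less than $L$.

\emph{Property (R3).}
Let $x^0,\ldots,x^\nu$ be a chain of $\nu\leq m$ $g'$-steps, and let
$t:=[x^0]_{\delta g}$.
We claim $x^j_{|t|}\sim t$ for all $j$.
Otherwise we may shorten the chain so that this fails only for $j=\nu$.
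The points $x^0,\ldots,x^{\nu-1}$ are within $A\theta^{|t|}$ of $x^0$, and the
last step has length at most $f(x^{\nu-1})\leq\theta^{|t|}$, so the entire chain
lies in $E_t$.

The clusters $v_j:=[x^j]_{g'}$ therefore have level at least $|t|$ and meet
$E_t$.
Since they are not in $B$, they are not $t$-blocked.
For each $j$ we choose a descending path from $v_j$ to a leaf $a_j$ that
contains no owner of a vertex of $S_t$.
The leaf $a_0$ is below $t$, and $a_\nu$ is far from $t$.

The values of $g'$ at $x^j$ and $x^{j+1}$ have a ratio between $1-\alpha$ and
$1/(1-\alpha)$, so the levels of $v_j$ and $v_{j+1}$ differ by at most one.
Let $\ell$ be the smaller one.
We have $d(x^j,x^{j+1})\leq\theta^\ell$, so the ancestors of $a_j$ and $a_{j+1}$
on level $\ell$ are neighbours.
By (P), the network path from $\vin(a_j)$ to $\vout(a_{j+1})$ uses only vertices
owned by clusters on our two descending paths.
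We join these network paths and use the edge $\vin(a_\nu)\to\vout(a_\nu)$ in the
remaining $m-\nu$ copies.
The result is a $t$-path that misses $S_t$, a contradiction.

The claim and (\ref{eq:scale}) give
$d(x^0,x^\nu)\leq A\theta^{|t|}\leq g(x^0)/8\leq g(x^\nu)$, which proves (R3).
\end{proof}

\paragraph*{The new metric.}
Let $\lambda\geq2$ be an integer and $m:=2\lambda-1$.
Starting with $g_0:=1$, we apply Lemma~\ref{le:refine} repeatedly to obtain mesh
functions $g_1,g_2,\ldots$
Let $U_0$ contain all pairs, and let $U_i$ be the set of $g_i$-steps for
$i\geq1$.
By (R3), Lemma~\ref{le:frink} provides a pseudo-metric $d'\leq1$ with
(\ref{eq:frink}).
Since $g_i\leq2^{-i}$, it vanishes exactly where $d$ does, so it is a metric on
$\Omega$.

\paragraph*{Quasisymmetry.}
Let $d(x,z)>0$ and $d(x,y)\leq\tau\,d(x,z)$, and let $i$ be maximal with
$(x,z)\in U_i$.
Then $d'(x,z)\geq\lambda^{-i-1}$ and $d(x,y)\leq A\tau g_i(x)$.
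We let
\begin{equation*}
  e(\tau) := \begin{cases}
    -\lceil\log_2(2A\tau)\rceil & \text{ if } 2A\tau\geq1,\\
    \lfloor\log(2A\tau)/\log c_m\rfloor & \text{ otherwise},
  \end{cases}
  \qquad j:=i+e(\tau).
\end{equation*}
If $j\geq0$, property (R2) yields $g_j(x)\geq2A\tau g_i(x)\geq2d(x,y)$, hence
$(x,y)\in U_j$ and $d'(x,y)\leq\lambda^{-j}$.
For $j<0$, the last inequality is trivial.
We conclude
\begin{equation*}
  d'(x,y) \leq \lambda^{1-e(\tau)}\,d'(x,z).
\end{equation*}
The factor is non-decreasing in $\tau$ and tends to zero with $\tau$, so it is
bounded by an increasing homeomorphism $\eta$.

\paragraph*{Dimension.}
Write $U_i(x):=\{y:(x,y)\in U_i\}$.
For $i\geq1$, a maximal $g_{i+1}$-separated subset of $U_i(x)$ has at most
$C\gamma(m)$ elements by (R1), and the sets $U_{i+1}(y)$ for these elements $y$
cover $U_i(x)$.
For $i=0$, finitely many sets $U_1(y)$ suffice by (G3) and $g_1\geq c_m$.
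By induction and (\ref{eq:frink}), an open $d'$-ball of radius $\lambda^{-i}$
can be covered by $C_m(C\gamma(m))^j$ closed balls of radius $\lambda^{-i-j}$,
where $C_m$ does not depend on $i$ and $j$.
This proves
\begin{equation*}
  \Cdim\Omega \leq \frac{\log(C\gamma(2\lambda-1))}{\log\lambda}
  \qquad\text{ for all } \lambda\geq2.
\end{equation*}
Now let $m\geq2$ be arbitrary.
Lemma~\ref{le:basic} gives
$\gamma(2\lambda-1)\leq\gamma(m)^{\lceil\log(2\lambda)/\log m\rceil}$.
Since $C$ does not depend on $\lambda$, letting $\lambda\to\infty$ yields
$\Cdim\Omega\leq\log\gamma(m)/\log m$.
Together with $\gamma(m)\geq m$, this completes the proof of
Theorem~\ref{th:main}.

% ============================================================
\section{Examples}

The exponent $Q=1$ covers more than one type of behaviour, and we first
separate out the slowest.
The \emph{components} of a level are its connected components with respect to
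the relation $\sim$.

\begin{theorem}[Gap]
\label{th:gap}
Let the block hierarchy have a geometry.
If the sizes of the components of all levels are uniformly bounded, we have
$\gamma(m)\leq Cm$.
Otherwise we have $\gamma(m)\geq c\,m\log m$.
\end{theorem}
\begin{proof}
Assume that no component has more than $M$ clusters, and choose $j$ with
$MA\theta^j\leq1$.
If $|t|+j>L$, the set $\hat t$ has at most $\beta^jk$ elements.
Otherwise let $P$ be the projection onto the components of level $|t|+j$ that
contain a cluster below $t$.
These are near $t$ by (\ref{eq:geometry}).
They consist of at most $M\beta^j$ clusters, and all remaining leaves are far
from each of them, so $\rank((I-P)X_iP)\leq M\beta^jk$.
Using (\ref{eq:telescope}) with $P_i=P$ gives $\gamma(m)\leq M\beta^jm$.

In the unbounded case, we may assume $m\geq2\sigma$ by Lemma~\ref{le:basic}.
Let $j:=\lfloor\log_\beta(m/(2\sigma))\rfloor$.
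We choose a component with more than $\sigma\beta^j$ clusters.
Its level $\ell$ exceeds $j$, and we let $t$ be the ancestor of one of its
clusters on level $\ell-j$.
At most $\sigma\beta^j$ clusters of level $\ell$ are near $t$, so there is a
crossing for $t$ on level $\ell$.
Passing to ancestors yields one on each of the levels $|t|,\ldots,|t|+j$.
In a shortest crossing, only the last cluster is far from $t$, so its length is
at most $\sigma\beta^j\leq m/2$.
Lemma~\ref{le:crossings} now gives $\gamma(m)\geq(j+1)m/2$.
\end{proof}

In the first case, the components can serve as clusters of a new tree for
which our matrices are hierarchically semi-separable of rank at most $Mk$.
The second case applies whenever $\Omega$ has a connected subset with more than
one point, since the clusters of one level meeting this subset belong to one
component.

In the following examples, a compact subset of Euclidean space is subdivided
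recursively into pieces that form a block hierarchy.
We assume that neighbours on level $\ell$ have a union of diameter
$\mathcal{O}(\theta^\ell)$ and that all other pairs have a distance of at least
$c\,\theta^\ell$.
A multiple of the Euclidean distance is then a geometry, and $\Omega$ is the
given set.

\paragraph*{Surfaces and volumes.}
A compact Lipschitz manifold of dimension $p\geq2$ is $p$-homogeneous, and the
conformal dimension is never smaller than the topological dimension
\cite{MT10}.
Hence $m^p\leq\gamma(m)\leq Cm^p$.
On the sphere and the surface of the cube, the two geometries used in
\cite{BO23}, the growth is quadratic.

\paragraph*{Curves.}
For an interval, both theorems together show that $\gamma(m)$ is of order
$m\log m$.
The Koch curve has Hausdorff dimension $\log4/\log3$, but it has a
parametrization $\phi$ with $|\phi(x)-\phi(y)|$ comparable to
$|x-y|^{\log3/\log4}$.
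It is thus quasisymmetric to an interval, and the order is again $m\log m$.

\paragraph*{Other fractals.}
The Sierpi\'nski gasket has conformal dimension one \cite{TW06,MT10}, so
$\gamma(m)=m^{1+o(1)}$.
If $Z$ is a self-similar Cantor set of dimension $q>0$ with disjoint pieces,
$Z\times[0,1]$ is $(1+q)$-homogeneous and has conformal dimension $1+q$
\cite{TY00}.
The growth is then of order $m^{1+q}$ on a set of topological dimension one, and
every real exponent greater than one occurs.

\paragraph*{Weak admissibility.}
Consider the quadtree of a square, and let two squares be neighbours only if
they are equal or share an edge.
This is the block structure of \cite{KGA22}, used here with nested bases.
If two squares share only a vertex, exactly one pair of their descendants on
each level has a common neighbour.
Squares that do not touch have only boundedly many such pairs.
By Theorem~\ref{th:one}, $\gamma_L(2)$ is of order $L$, i.e., of order
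$\log(n/k)$ for $n=\#\Idx$.
For an octree in which distinct neighbours have to share a face, the same count
along an edge gives the order $2^L=(n/k)^{1/3}$.
Neither format is closed under multiplication with bounded ranks.

\medskip

In summary, a block hierarchy permits multiplication with uniformly bounded
rank growth precisely if it has a geometry, and the conformal dimension of this
geometry governs long products.
These are worst-case statements: products of discretized integral operators may
have much smaller numerical ranks, and adaptive algorithms like that of
\cite{BO23} are designed to find them.
Our results do not cover cluster trees with leaves on different levels, and they
leave a factor $m^{o(1)}$ undetermined for general fractals.

% ============================================================
\end{document}
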